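\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathrm{F}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\hn}{\hat{n}}
\newcommand{\bhn}{\hat{\mathbf{n}}}
\newcommand{\nmax}{n_{\max}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\Pout}{P_{\varnothing}}

\begin{document}

\begin{center}
\LARGE\textbf{A Short Proof that Equal-Gain Data-Sharing\\ is Pareto-Optimal and Strategyproof}
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}
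\medskip

\begin{abstract}
\noindent We revisit the model of data-sharing between competitors of Colin-Mourre, Garrido-Lucero and Loiseau. They determined its Pareto-optimal contracts and proved that, when precision is concave in the amount of data, no firm can profit from withholding data under the largest equal-gain contract. We derive both results from one observation: if a firm's precision grows by a factor of at least one, and no rival's grows by a larger factor, then its market share does not fall. The Pareto frontier follows in two short paragraphs, and strategyproofness follows by comparing the truthful and untruthful outcomes directly. The argument needs only log-concavity of the precision function, and we show that this condition is also necessary for strategyproofness to hold at all real endowments.
\end{abstract}

\section{Introduction}

A firm that pools training data with its rivals improves its own predictions, but it improves theirs too, and may lose clients as a result. A sharing agreement should therefore leave no mutual gain unused, and should give no firm a reason to keep part of its data out of the pool. \citet{CGL}, henceforth CGL, showed that both goals can be met when firms compete on the precision of their models. Their contract $H$ multiplies all precisions by the same factor, taken as large as the available data permit. Their main result is that $H$ is Pareto-optimal and, for concave precision functions, strategyproof.

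The original proofs, the only ones we know of, take several pages each. To improve on a contract in which no firm holds all the data, CGL scale the precisions of all firms but one, obtain the last precision as the root of an auxiliary function, and check that root against the constraints of the other firms. For strategyproofness they distinguish three cases. In two of them, they build a curve of allocations, prove that profit is monotone along it, solve for the point where the deviating firm receives as much as it does by lying, and verify that this point is admissible and preferable to the lie. We show that these constructions can be dispensed with.

Several lines of work surround this result. Manipulation by withholding an endowment goes back to \citet{Post}, and equal-gain contracts are in the spirit of the proportional bargaining solutions of \citet{Kalai}. For data, \citet{TK} study sharing in an oligopoly, \citet{HPY} the incentive to collect data, and \citet{TSCM} the core of an exchange between competitors. Closer to our argument, \citet{BOY} design truthful and efficient exchanges for agents whose utility is their own information gain minus the largest gain of another agent. We also compare a firm's gain with its rivals' largest gain, though as a proof device and on a multiplicative scale. Our two tools are classical: the scale invariance of ratio-form contests \citep{Ska}, and the decreasing ratios of a log-concave function \citep{An,BB}. Both appear in some form in CGL, whose Lemmas 9 and 10 are ratio inequalities for concave functions, and whose Lemma 11, used there for rounding, is the bound on the market-share denominator behind our Lemma~\ref{lem:compare}. What we add is the direct comparison, and we prove every ingredient it uses.

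\textbf{Contributions.} The model, the contract, and the statements numbered 2 to 6 below are due to CGL, up to the strengthenings that we point out. We keep their numbers for these statements.

\begin{itemize}[leftmargin=*]
\item We obtain the Pareto frontier (Theorem~\ref{thm:pareto}), and with it the optimality of $H$ (Theorem~\ref{thm:equal}), from a single comparison lemma (Lemma~\ref{lem:compare}).
\item We prove that $H$ is strategyproof (Theorem~\ref{thm:sp}) by three short inequalities that place the truthful and untruthful outcomes under the same lemma. No intermediate allocation is needed.
\item We weaken concavity to log-concavity at no cost to the proof, and show that it cannot be weakened further over real endowments (Proposition~\ref{prop:converse}).
\end{itemize}

\textbf{Outline.} Section~\ref{sec:model} recalls the model. Section~\ref{sec:pareto} states the comparison lemma and describes the Pareto frontier. Section~\ref{sec:equal} treats equal-gain contracts and their incentives, and Section~\ref{sec:conclusions} discusses the scope of the argument. Appendices~\ref{app:A} and~\ref{app:B} contain the complete proofs.

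\section{Model}\label{sec:model}

Let $\F:=\{1,\dots,m\}$ be a set of $m\ge2$ firms. Firm $i$ starts with $n_i>0$ datapoints, and $\bn:=(n_1,\dots,n_m)$ is the \textbf{initial endowment}.\footnote{Endowments are positive in the proofs of CGL as well. We do not need them to be integers.} Write $\nmax:=\sum_{i}n_i$ for the total amount of data, and $\nmin:=\min_i n_i$. The amounts $\bN=(N_1,\dots,N_m)$ held after sharing form the \textbf{final endowment}.
\medskip

\begin{definition}
A \textbf{precision function} is a continuous, strictly increasing map $P:\mathbb{R}_+\to[0,1]$. It is \textbf{log-concave} if $\log P$ is concave on the interval where $P>0$.
\end{definition}

Note that $P(x)>0$ for all $x>0$, while $P(0)$ may vanish. Every concave precision function is log-concave, since the logarithm is concave and increasing.
\medskip

\begin{definition}
Fix $r>0$ and $\Pout\ge0$, and let $S(\bN):=\sum_{j\in\F}P(N_j)^r+\Pout$. The \textbf{market share} and the \textbf{profit} of firm $i$ are
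\[
m_i(\bN):=\frac{P(N_i)^r}{S(\bN)}
\qquad\text{and}\qquad
u_i(\bN):=m_i(\bN)\,P(N_i).
\]
\end{definition}

The exponent $r$ measures how strongly clients react to precision, and $\Pout$ is the weight of their outside option. The tuple $\Gamma=(P,\bn,r,\Pout)$ is a \textbf{data-sharing instance}.

\subsection{Data-sharing contracts}

\begin{definition}
A \textbf{contract} is a matrix $\bQ\in[0,1]^{m\times m}$ with unit diagonal, where $Q_{j,i}$ is the fraction of the data of firm $j$ given to firm $i$. It yields the final endowment $N_i=\sum_{j\in\F}n_jQ_{j,i}$.
\end{definition}

As in CGL, fractional amounts of data are allowed. The final endowments that contracts can yield are exactly the points of the box $\prod_i[n_i,\nmax]$: to reach $\bN$, take $Q_{j,i}=(N_i-n_i)/(\nmax-n_i)$ for $j\ne i$. We call these points \textbf{feasible}, and identify a contract with its final endowment.

\section{Pareto-optimality}\label{sec:pareto}

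When the market moves from $\bN'$ to $\bN$, call $P(N_j)/P(N'_j)$ the \textbf{growth factor} of firm $j$. The next lemma says that a firm with the largest growth factor benefits from the move, provided that this factor is at least one.
\medskip

\begin{lemma}\label{lem:compare}
Let $\bN,\bN'\in(0,\infty)^m$, let $i\in\F$, and set $t:=P(N_i)/P(N'_i)$. Suppose that
\[
t\ge1\qquad\text{and}\qquad P(N_j)\le t\,P(N'_j)\quad\text{for all }j\ne i.
\]
Then $m_i(\bN)\ge m_i(\bN')$ and $u_i(\bN)\ge u_i(\bN')$. The last inequality is strict if $\bN\ne\bN'$.
\end{lemma}

Its first application is to efficiency.
\medskip

\begin{definition}
A feasible $\bN$ is \textbf{Pareto-optimal} if there is no feasible $\bN'$ with $u_i(\bN')\ge u_i(\bN)$ for every firm and strict inequality for some firm.
\end{definition}
\medskip

\begin{theorem}\label{thm:pareto}
In every instance, a contract is Pareto-optimal if and only if some firm $i$ ends with $N_i=\nmax$, that is, $Q_{j,i}=1$ for all $j\in\F$. For any other contract, there is a Pareto-optimal one that every firm strictly prefers.
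\end{theorem}

The reason is that, when no firm holds all the data, all precisions can be scaled up together, and the lemma applies to every firm. When some firm does hold all the data, its growth factor from any alternative is at least one, and the lemma applies to a firm with the largest factor.

\section{Equal-gain data-sharing}\label{sec:equal}

To select a point of the frontier, CGL ask that sharing raise all profits in the same proportion.
\medskip

\begin{definition}
A feasible $\bN$ is \textbf{equal-gain} if $u_i(\bN)/u_i(\bn)$ does not depend on $i$.
\end{definition}
\medskip

\begin{proposition}\label{prop:family}
Let $n^*:=\max_j n_j$. The equal-gain final endowments are the vectors $\bn+L^\gamma(\bn)$, for $\gamma\in[0,1]$, determined by
\[
P\big(n_j+L_j^\gamma(\bn)\big)=\lambda_\gamma P(n_j)\quad\text{for all }j\in\F,
\qquad
\lambda_\gamma:=\frac{P\big(n^*+\gamma(\nmax-n^*)\big)}{P(n^*)}.
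\]
\end{proposition}
\medskip

\begin{theorem}\label{thm:equal}
In every instance, each contract $L^\gamma$ leaves all ratios $m_i/m_j$ at their initial values, and every firm's profit under $L^\gamma$ is strictly increasing in $\gamma$. The contract $H:=L^1$ is Pareto-optimal, and is the only member of the family that is.
\end{theorem}

\subsection{Strategyproofness}

Now let each firm $j$ declare an amount $\hn_j\in[0,n_j]$ and contribute that much to a pool. The contract is computed from the declarations $\bhn$. Firms keep their undeclared data, so the final endowment is $\bn+H(\bhn)$. By Proposition~\ref{prop:family}, the amounts received are given by
\begin{equation}\label{eq:H}
P\big(\hn_j+H_j(\bhn)\big)=\lambda(\bhn)\,P(\hn_j),
\qquad
\lambda(\bhn):=\frac{P(\sum_k\hn_k)}{P(\max_k\hn_k)}\ge1,
\end{equation}
where we set $\lambda(\mathbf{0}):=1$, so that an empty pool returns nothing. The value $\lambda(\bhn)P(\hn_j)$ lies between $P(\hn_j)$ and $P(\sum_k\hn_k)$, and equals the latter when $\hn_j$ is a largest declaration. Thus $H$ is well defined, and
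\begin{equation}\label{eq:cap}
0\le H_j(\bhn)\le\sum_{k\ne j}\hn_k,
\quad\text{with equality on the right if }\hn_j=\max_k\hn_k.
\end{equation}

\begin{definition}
The contract $H$ is \textbf{strategyproof} if, for every firm $i$ and every $\bhn\in\prod_j[0,n_j]$,
\[
u_i\big(\bn+H(n_i,\bhn_{-i})\big)\ge u_i\big(\bn+H(\bhn)\big),
\]
where $(n_i,\bhn_{-i})$ is $\bhn$ with its $i$th entry replaced by $n_i$.
\end{definition}

In particular, the rivals of firm $i$ may themselves be withholding data. We can now state the main incentive result, which CGL prove for concave $P$.
\medskip

\begin{theorem}\label{thm:sp}
In every instance with a log-concave precision function, and hence in every instance with a concave one, $H$ is strategyproof. Moreover, whatever the others declare, truthful reporting maximizes both a firm's precision and its market share.
\end{theorem}

The idea is that undeclared data can only dampen a proportional increase in precision. Suppose that a firm switches from a lie to the truth, and that this changes the multiplier in \eqref{eq:H} from $\beta$ to $\alpha$. The lie multiplied its initial precision by at most $\beta$, whereas the truth multiplies it by exactly $\alpha$. So its growth factor is at least $\alpha/\beta$, and it is also easily seen to be at least one. By the same dampening, no rival's growth factor exceeds $\max\{1,\alpha/\beta\}$, and Lemma~\ref{lem:compare} applies.

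The guarantee of CGL for whole numbers of datapoints extends as well.
\medskip

\begin{proposition}\label{prop:round}
Let $P$ be log-concave and $\nmin\ge2$, and let $\tilde H$ round each entry of $H$ up or down to an integer. For every firm $i$ and every $\bhn\in\prod_j[0,n_j]$,
\[
\frac{u_i\big(\bn+\tilde H(\bhn)\big)}{u_i\big(\bn+\tilde H(n_i,\bhn_{-i})\big)}
\le\left(\frac{P(\nmin)}{P(\nmin-1)}\right)^{4r+2}.
\]
\end{proposition}

Log-concavity admits S-shaped learning curves, such as $P(x)=x^2/(1+x)^2$. It is also exactly the condition that $H$ requires, in the following sense.
\medskip

\begin{proposition}\label{prop:converse}
Fix $P$, $r$ and $\Pout$. If $H$ is strategyproof for two firms at every $\bn\in(0,\infty)^2$, then $P$ is log-concave.
\end{proposition}

\section{Conclusions}\label{sec:conclusions}

The efficiency and the truthfulness of $H$ both come down to identifying a firm whose precision grows by the largest factor. This also bears on a question left by CGL about other market share functions. Let the profit of firm $i$ be any function $U_i$ of the precision vector $p\in(0,\infty)^m$ that strictly decreases in each rival's precision and strictly increases when all precisions are scaled up together. Under the hypotheses of Lemma~\ref{lem:compare}, the two precision vectors satisfy $U_i(p)\ge U_i(tp')\ge U_i(p')$, with one inequality strict unless $p=p'$. The proofs of Theorem~\ref{thm:pareto} and of the strategyproofness of $H$ use nothing else about profits, so both results hold for all such $U_i$.

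The argument keeps the other \textbf{limitations} of the model. Data are described by their quantity alone, the precision function is common and known, and firms cannot declare more than they own.

\textbf{AI use disclosure.} This article, including its proofs, was written by an AI system.

\begin{thebibliography}{99}

\bibitem[An(1998)]{An}
An, M.~Y. (1998). Logconcavity versus logconvexity: A complete characterization. \emph{Journal of Economic Theory}, 80:350--369.

\bibitem[Bagnoli and Bergstrom(2005)]{BB}
Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. \emph{Economic Theory}, 26:445--469.

\bibitem[Br\^anzei et~al.(2018)]{BOY}
Br\^anzei, S., Orlandi, C., and Yang, G. (2018). Sharing information with competitors. arXiv:1809.10637.

\bibitem[Colin-Mourre et~al.(2026)]{CGL}
Colin-Mourre, M., Garrido-Lucero, F., and Loiseau, P. (2026). Pareto-optimal and strategyproof data-sharing between competitors. arXiv:2611.26108.

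\bibitem[Hakim et~al.(2026)]{HPY}
Hakim, R., Papadimitriou, C., and Yannakakis, M. (2026). Fair data-exchange mechanisms. arXiv:2602.11417.

\bibitem[Kalai(1977)]{Kalai}
Kalai, E. (1977). Proportional solutions to bargaining situations: Interpersonal utility comparisons. \emph{Econometrica}, 45:1623--1630.

\bibitem[Postlewaite(1979)]{Post}
Postlewaite, A. (1979). Manipulation via endowments. \emph{Review of Economic Studies}, 46:255--262.

\bibitem[Skaperdas(1996)]{Ska}
Skaperdas, S. (1996). Contest success functions. \emph{Economic Theory}, 7:283--290.

\bibitem[Tang et~al.(2026)]{TSCM}
Tang, Y.~B., Song, J., Ray Chaudhury, B., and Mehta, R. (2026). The stability of data exchange in competitive markets. arXiv:2611.01468.

\bibitem[Tsoy and Konstantinov(2023)]{TK}
Tsoy, N. and Konstantinov, N. (2023). Strategic data sharing between competitors. arXiv:2305.16052.

\end{thebibliography}

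\appendix

\section{Proofs of Section~\ref{sec:pareto}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
From $\bN'$ to $\bN$, the numerator of $m_i$ is multiplied by $t^r$, and each term of the denominator, including $\Pout$, by at most $t^r$. Hence $m_i(\bN)\ge m_i(\bN')$ and $u_i(\bN)\ge t\,u_i(\bN')\ge u_i(\bN')$. The profit rises strictly if $t>1$. It also does if $t=1$ and $\bN\ne\bN'$, since then $S(\bN)<S(\bN')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
Suppose that $N_k=\nmax$ for some $k$, and let $\bN'\ne\bN$ be feasible. Choose $i$ to maximize $P(N_i)/P(N'_i)$. The maximum is at least one because $N_k\ge N'_k$, so Lemma~\ref{lem:compare} gives $u_i(\bN)>u_i(\bN')$. Thus $\bN$ is Pareto-optimal.

Suppose instead that $\max_kN_k<\nmax$, and let $t:=P(\nmax)/P(\max_kN_k)>1$. Since $P(N_j)<tP(N_j)\le P(\nmax)$, the equations $P(N_j^*)=tP(N_j)$ define a feasible $\bN^*$. By Lemma~\ref{lem:compare}, every firm strictly prefers $\bN^*$ to $\bN$. The largest entry of $\bN^*$ is $\nmax$, so $\bN^*$ is Pareto-optimal.
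\end{proof}

\section{Proofs of Section~\ref{sec:equal}}\label{app:B}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
As in CGL, write
\[
\frac{u_j(\bN)}{u_j(\bn)}=\left(\frac{P(N_j)}{P(n_j)}\right)^{r+1}\frac{S(\bn)}{S(\bN)}.
\]
So $\bN$ is equal-gain exactly when $P(N_j)=\lambda P(n_j)$ for all $j$ and a common $\lambda$. These equations have a feasible solution exactly when $1\le\lambda\le P(\nmax)/P(n^*)$, and $\gamma\mapsto\lambda_\gamma$ is an increasing bijection from $[0,1]$ onto this interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
A common factor cancels from $m_i/m_j=(P(N_i)/P(N_j))^r$. Raising $\gamma$ multiplies all precisions by the same factor $t>1$, which strictly raises all profits by Lemma~\ref{lem:compare}. The largest final endowment is $n^*+\gamma(\nmax-n^*)$, so by Theorem~\ref{thm:pareto} the contract is Pareto-optimal exactly when $\gamma=1$.
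\end{proof}

The proof of Theorem~\ref{thm:sp} uses log-concavity only through the following standard fact.
\medskip

\begin{lemma}\label{lem:shift}
Let $P$ be a log-concave precision function, let $x,y,d\ge0$, and let $c\ge1$. If $P(y)\le cP(x)$, then $P(y+d)\le cP(x+d)$.
\end{lemma}

\begin{proof}
If $y\le x$, this follows from monotonicity. If $y>x$, then $P(x)\ge P(y)/c>0$. The increment of the concave function $\log P$ over $[x+d,y+d]$ is at most its increment over $[x,y]$, which is at most $\log c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
Fix $i$ and $\bhn$. Let $A:=H(n_i,\bhn_{-i})$ and $\alpha:=\lambda(n_i,\bhn_{-i})$ be the allocation and the multiplier under the truth, and let $B:=H(\bhn)$ and $\beta:=\lambda(\bhn)$ be those under the lie. Set
\[
t:=\frac{P(n_i+A_i)}{P(n_i+B_i)}.
\]

\textbf{Step 1: $t\ge\alpha/\beta$.} By \eqref{eq:H}, $P(\hn_i+B_i)=\beta P(\hn_i)$. Lemma~\ref{lem:shift} with $d=n_i-\hn_i$ gives $P(n_i+B_i)\le\beta P(n_i)$, whereas $P(n_i+A_i)=\alpha P(n_i)$ by \eqref{eq:H}.

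\textbf{Step 2: $t\ge1$.} If $n_i\ge\max_{k\ne i}\hn_k$, then $A_i=\sum_{k\ne i}\hn_k\ge B_i$ by \eqref{eq:cap}. Otherwise, the lie leaves the largest declaration unchanged and does not raise the total, so $\beta\le\alpha$ and Step 1 applies.

\textbf{Step 3: no rival's growth factor exceeds $t$.} For $j\ne i$, \eqref{eq:H} and Step 1 give
\[
P(\hn_j+A_j)=\alpha P(\hn_j)\le t\beta P(\hn_j)=t\,P(\hn_j+B_j).
\]
Since $t\ge1$, Lemma~\ref{lem:shift} with $d=n_j-\hn_j$ yields $P(n_j+A_j)\le t\,P(n_j+B_j)$.

By Step 2 and Lemma~\ref{lem:compare}, the precision, the market share and the profit of firm $i$ are all at least as large at $\bn+A$ as at $\bn+B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
We follow CGL in passing through the unrounded allocations. Let $\rho:=P(\nmin)/P(\nmin-1)$. Lemma~\ref{lem:shift} gives $P(z+1)\le\rho P(z)$ for all $z\ge\nmin-1$. Rounded and unrounded final endowments are at least $\nmin$ and differ by at most one in each entry. So rounding changes each precision by a factor in $[\rho^{-1},\rho]$, and $S$ by a factor in $[\rho^{-r},\rho^r]$. It therefore changes $u_i=P(N_i)^{r+1}/S$ by a factor in $[\rho^{-(2r+1)},\rho^{2r+1}]$. Applying this to both sides of the strategyproofness inequality of Theorem~\ref{thm:sp} gives the bound $\rho^{4r+2}$.
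\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $0<d\le a$ and $\bn=(a+d,d)$, and let firm 2 be truthful. If firm 1 declares $x\in\{a,a+d\}$, it receives $d$ by \eqref{eq:cap}, and the precision of firm 2 becomes $P(d)P(x+d)/P(x)$. The profit of firm 1 is strictly decreasing in that precision, so strategyproofness forces
\[
\frac{P(a+2d)}{P(a+d)}\le\frac{P(a+d)}{P(a)}.
\]
For $c>0$, any two distinct points of $[c,3c]$ have the form $a$ and $a+2d$ with $0<d\le a$. Hence $\log P$ is midpoint concave on $[c,3c]$ and, being continuous, concave there. Concavity is a local property, so $\log P$ is concave on $(0,\infty)$. If $P(0)>0$, this extends to $[0,\infty)$ by continuity.
\end{proof}

\end{document}
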